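\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Mlo}{\underline M}
\newcommand{\Mhi}{\overline M}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The value of underwriting in monotone mean--variance investment-reinsurance with claim-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much an insurer gains from underwriting, on top of investing, under the monotone mean--variance criterion. The setting is the Cram\'er--Lundberg model with bounded claims, a deterministic interest rate, cone constraints, and stock coefficients that may depend on past claims. The gain is measured by the factor by which underwriting multiplies one plus the maximal squared Sharpe ratio over $[0,T]$. For deterministic coefficients this factor is $e^{sT}$, where $s$ is the squared Sharpe ratio of underwriting per unit time. Among all markets whose squared market price of risk is at most $\kappa$, we prove that the largest factor has order $e^{(s+\kappa)T}$ as $T\to\infty$, while the smallest has order $e^{(s-\kappa)T}$, $T^2$ or $1$ according as $\kappa<s$, $\kappa=s$ or $\kappa>s$. We also find all possible pairs of long-run growth rates with and without underwriting. In the small-claims limit, both extreme factors are computed exactly for every horizon.
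\end{abstract}

\section{Introduction}

The monotone mean--variance (MMV) criterion of Maccheroni et al.~\cite{MMRT} is the smallest monotone functional above the mean--variance (MV) one. The two criteria select the same strategies when prices are continuous; see Strub and Li~\cite{SL} and Hu, Shi and Xu~\cite{HSX}. For an insurer with Cram\'er--Lundberg claims and deterministic coefficients, the MV problem is solved by Bai and Zhang~\cite{BZ} and the MMV problem by Li, Guo and Tian~\cite{LGT}.

With deterministic coefficients, underwriting and investment contribute separately to the value. Let $A$ be one plus the maximal squared Sharpe ratio over $[0,T]$, and let $F$ be the same quantity when all claims are ceded. Then
\begin{equation}\label{product}
A=e^{sT}F,
\end{equation}
where $s$ is the squared Sharpe ratio of underwriting per unit time. This is a dynamic form of the rule that squared Sharpe ratios of uncorrelated opportunities add (Treynor and Black~\cite{TB}). \v Cern\'y, Ruf and Schweizer~\cite{CRS} prove the underlying compounding law for general returns with independent increments.

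Shi and Xu~\cite{SX1,SX2} keep the claims independent of the Brownian motion driving the stocks, but let the stock coefficients depend on the history of both. They characterize $A$ by a backward stochastic differential equation (BSDE) with jumps and show that the MMV and MV solutions still agree. In their model a claim never makes a stock price jump, yet it may alter all later risk premia. This channel differs from correlation between the shocks themselves, which is studied for instance in~\cite{DP}. It leads to a question that, as far as we know, has not been considered: \emph{what remains of \eqref{product} when the coefficients react to claims?}

We answer it in the model of~\cite{SX1}, over all markets whose squared market price of risk is bounded by a constant $\kappa$. Let $\Mlo$ and $\Mhi$ be the infimum and supremum of $A/F$ over these markets. Theorem~\ref{main} gives explicit two-sided bounds for all $T$ and $\kappa$. For any fixed bounded claim law they imply, as $T\to\infty$,
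\begin{equation}\label{orders}
\Mhi\asymp e^{(s+\kappa)T},\qquad
\Mlo\asymp\begin{cases}e^{(s-\kappa)T},&\kappa<s,\\ T^2,&\kappa=s,\\ 1,&\kappa>s.\end{cases}
\end{equation}
For example, if the stocks may have twice the Sharpe ratio of underwriting, there is a market in which $A/F\leq16/9$ at every horizon. Theorem~\ref{region} shows that the growth rates $(\alpha_F,\alpha_A)$ of $(F,A)$ fill exactly the region $0\leq\alpha_F\leq\kappa$, $\max\{s,\alpha_F\}\leq\alpha_A\leq s+\kappa$, whereas \eqref{product} confines them to a line. Theorem~\ref{limit} gives the exact limits of $\Mlo$ and $\Mhi$ when individual claims become small.

Several of our tools are classical. The duality between Sharpe ratios and pricing densities is that of Hansen and Jagannathan~\cite{HJ}. Lemma~\ref{driven} adapts formulas for stochastic volatility models due to Laurent and Pham~\cite{LP} and Biagini, Guasoni and Pratelli~\cite{BGP}. The bang-bang rules we use go back to Bene\v s~\cite{Be} and Ikeda and Watanabe~\cite{IW}. The main new step is Lemma~\ref{verif}, which bounds $A/F$ from below in every market, whatever its cone and however its coefficients depend on the past. It compares the dual solution of one problem with the wealth of the other through a special function, in the manner of Burkholder~\cite{Bu}.

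Section~\ref{form} sets up the problem. Section~\ref{cand} relates it to a tracking problem and constructs candidate markets. Section~\ref{sol} proves the bounds and determines the growth rates. Section~\ref{diff} treats small claims, and Section~\ref{conc} concludes.

\section{Problem formulation}\label{form}

Let $W$ be an $n$-dimensional Brownian motion. Let $\gamma$ be an independent Poisson random measure on $\R_+\times\R_+$ with intensity $\lambda\nu(\mathrm dy)\dd t$, and write $\tilde\gamma$ for its compensated version. We use the augmented filtration generated by $W$ and $\gamma$. A prime denotes transposition and $\mathcal E$ the stochastic exponential. Integrals in $y$ are over $\R_+$. The constant $C$ may change from line to line.

\subsection{The insurance and financial model}

The atoms of $\gamma$ are the times and sizes of the claims. The claim law $\nu$ is supported in a bounded interval $[0,\bar y]$ and has moments $b_Y=\int y\,\nu(\mathrm dy)>0$ and $\sigma_Y^2=\int y^2\nu(\mathrm dy)$. Proportional reinsurance carries a loading $\eta_r>0$. Retaining one unit of risk rather than ceding it therefore earns
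\[
R_t=bt-\int_0^t\!\!\int y\,\tilde\gamma(\mathrm d\ell,\mathrm dy),\qquad b:=\lambda b_Y\eta_r .
\]
We shall use the constants
\begin{equation}\label{const}
\rho:=\frac{b}{\lambda\sigma_Y^2},\qquad s:=\frac{b^2}{\lambda\sigma_Y^2},\qquad
H:=\sup_{z\geq0}\Big\{zb-\int(e^{zy}-1-zy)\lambda\nu(\mathrm dy)\Big\}.
\end{equation}
Here $H$ is the Cram\'er rate function of the aggregate claims at the reinsurance premium rate. Note that $s=\rho b=\int(\rho y)^2\lambda\nu(\mathrm dy)$ and $0<H\leq s/2$.

A \emph{market} consists of a bounded deterministic interest rate $r$, a number $m\leq n$ of stocks, and a closed convex cone $\Pi\subset\R^m$. The excess return $\mu$ and the $m\times n$ volatility matrix $\sigma$ of the stocks are bounded and predictable, and $\sigma\sigma'$ is uniformly positive definite. The market price of risk is $\phi=\sigma'(\sigma\sigma')^{-1}\mu$.

The insurer chooses a portfolio $\pi\in\Pi$ and a retention level $q\geq0$, both predictable and in $L^2(\mathrm dt\otimes\mathrm d\PP)$. Her wealth satisfies
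\[
\mathrm dX_t=(r_tX_t+a)\dd t+\pi_t'\sigma_t(\phi_t\dd t+\mathrm dW_t)+q_t\dd R_t,\qquad X_0=x,
\]
where the constant $a$ is her net premium income under full cession. Let $\bar x$ be the deterministic terminal wealth for $\pi=0$, $q=0$. After absorbing the factor $\exp(\int_t^Tr_\ell\dd\ell)$ into the controls, we have $X_T=\bar x+G_T$, where
\begin{equation}\label{gain}
G_t=\int_0^tp_\ell'(\phi_\ell\dd\ell+\mathrm dW_\ell)+\int_0^tq_\ell\dd R_\ell,\qquad p\in\sigma'\Pi,\quad q\geq0 .
\end{equation}
Let $\mathcal C$ be the cone of these gains, with $(p,q)$ predictable and square integrable. Let $\mathcal C_0$ be the subcone with $q=0$.

\subsection{The monotone mean--variance value}

For a risk aversion $\theta>0$, the MMV functional of $X\in L^2$ is
\[
U(X)=\inf\Big\{\E[\Lambda X]+\frac{\E\Lambda^2-1}{2\theta}\;:\;\Lambda\in L^2,\ \Lambda\geq0,\ \E\Lambda=1\Big\},
\]
and the MV functional is $\E X-\frac\theta2\operatorname{Var}X$. (In~\cite{SX1} the infimum runs over an $L^2$-dense subset of these densities, which gives the same $U$.) Define $A$ and $F$ by
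\begin{equation}\label{AF}
\frac1A=\inf_{G\in\mathcal C}\E(1-G_T)^2,\qquad \frac1F=\inf_{G\in\mathcal C_0}\E(1-G_T)^2 .
\end{equation}
Both are finite by Lemma~\ref{upper} below. The following reduction is standard; see~\cite{Ce,CRS}.

\begin{lemma}\label{value}
Under either criterion, the optimal value is $\bar x+(A-1)/(2\theta)$. If $q=0$ is imposed, it is $\bar x+(F-1)/(2\theta)$.
\end{lemma}

\begin{proof}
For $\Lambda\geq0$ and $\zeta\in\R$ we have $\Lambda(X-\zeta)+\Lambda^2/(2\theta)\geq-\frac\theta2((\zeta-X)^+)^2$. Equality holds at $\Lambda=\theta(\zeta-X)^+$, which has mean one for a suitable $\zeta$. Hence
\[
U(X)=\max_{\zeta\in\R}\Big\{\zeta-\frac\theta2\E\big[((\zeta-X)^+)^2\big]\Big\}-\frac1{2\theta}.
\]
The MV functional has the same form without the positive part. A gain has no upward jumps, so stopping $G$ when it reaches $1$ gives a gain $\tilde G$ with $(1-\tilde G_T)^2\leq((1-G_T)^+)^2$. Thus inserting a positive part does not change the infima in \eqref{AF}. Since $\mathcal C$ is a cone, both values equal $\bar x+\sup_{\zeta>0}\{\zeta-\theta\zeta^2/(2A)\}-1/(2\theta)$. The same argument applies to $\mathcal C_0$.
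\end{proof}

Let $\mathcal S$ be the set of bounded Borel functions $\psi:\R_+\to\R$ such that $\inf\psi>-1$ and $\int y\psi(y)\lambda\nu(\mathrm dy)\geq b$. We need one result of Shi and Xu.

\begin{lemma}[{\cite[Theorem 4.3]{SX1}}]\label{dual}
In every market there are predictable $\eta\in L^2(\mathrm dt\otimes\mathrm d\PP)$ and bounded predictable $\psi$ such that
$\Lambda=\mathcal E(\int\eta'\dd W+\iint\psi\dd\tilde\gamma)$
is a strictly positive square integrable martingale, $\E\Lambda_T^2\leq A$, and, almost everywhere,
\[
\psi_t\in\mathcal S,\qquad p'(\phi_t+\eta_t)\leq0\quad\text{for all }p\in\sigma_t'\Pi .
\]
\end{lemma}

Here $(\eta,\psi)$ is the pair $(\hat\eta,\hat\psi)$ of~\cite{SX1}, and $A$ equals the initial value $Y_0$ of their BSDE by Lemma~\ref{value}. The stated properties are Claims 1 and 2 in the proof of the cited theorem. In particular, $\E\Lambda_T^2\leq Y_0$ is their saddle inequality at $(\pi,q)=0$.

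\subsection{The extremal problem}

Fix $\lambda,\nu,\eta_r$ and a constant $\kappa>0$. Let $\mathfrak M_\kappa$ be the class of markets with $|\phi|^2\leq\kappa$. Our problem is to determine
\begin{equation}\label{problem}
\Mlo:=\inf_{\mathfrak M_\kappa}\frac AF\qquad\text{and}\qquad\Mhi:=\sup_{\mathfrak M_\kappa}\frac AF .
\end{equation}

\section{Extremal candidates: a tracking problem}\label{cand}

Define
\[
Z=\mathcal E\Big(\iint\rho y\dd\tilde\gamma\Big),\qquad I^0_t=e^{-st}Z_t .
\]
Then $\E Z_t^2=e^{st}$ and $\mathrm dI^0=-\rho I^0_-\dd R$. Hence $1-I^0\in\mathcal C$ and $\E(I^0_T)^2=e^{-sT}$.

Given a market in $\mathfrak M_\kappa$, let $\xi$ be the projection of $\phi$ onto the cone $\sigma'\Pi$. It satisfies $\xi'\phi=|\xi|^2$ and $p'(\phi-\xi)\leq0$ for $p\in\sigma'\Pi$. Put
\[
k=|\xi|^2\in[0,\kappa],\qquad K_t=\int_0^tk_\ell\dd\ell,\qquad B=\mathcal E\Big(-\int\xi'\dd W\Big).
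\]
The process $ZB^2e^{-K}=Z\,\mathcal E(-2\int\xi'\dd W)$ is a martingale, and we let $\Q$ be the probability it defines. Under $\Q$ the claims have intensity $(1+\rho y)\lambda\nu(\mathrm dy)\dd t$. Finally, for a constant $g>0$, set
\begin{equation}\label{V}
V_t=\log Z_t+K_t-gt .
\end{equation}

\begin{lemma}\label{upper}
In every market of $\mathfrak M_\kappa$,
\begin{equation}\label{apriori}
1\leq F\leq e^{\kappa T},\qquad \max\{F,e^{sT}\}\leq A\leq e^{(s+\kappa)T},
\end{equation}
and
\begin{equation}\label{cosh}
A/F\leq\E^\Q[e^{V_T}]\,\E^\Q[e^{-V_T}]\leq\big(\E^\Q\cosh V_T\big)^2 .
\end{equation}
If $K_T$ is deterministic, then \eqref{product} holds.
\end{lemma}

\begin{proof}
For $G\in\mathcal C$, the process $ZBG$ has drift $ZB\,p'(\phi-\xi)\leq0$ and an integrable supremum. So $\E[Z_TB_T(1-G_T)]\geq1$, and the Cauchy--Schwarz inequality gives
\[
A\leq\E[Z_T^2B_T^2]=\E^\Q[Z_Te^{K_T}]\leq e^{(s+\kappa)T}.
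\]
The same argument with $B$ and $\mathcal C_0$ gives $F\leq\E B_T^2\leq e^{\kappa T}$. Next, $D^0:=Be^{-K}$ solves $\mathrm dD^0=-D^0\xi'(\phi\dd t+\mathrm dW)$, so $1-D^0\in\mathcal C_0$ and
\[
1/F\leq\E(D^0_T)^2=\E^\Q[Z_T^{-1}e^{-K_T}].
\]
Multiplying the estimates for $A$ and $1/F$ proves \eqref{cosh}. The lower bounds in \eqref{apriori} follow from $0\in\mathcal C_0\subset\mathcal C$ and $1-I^0\in\mathcal C$. If $K_T$ is deterministic, the estimates above give $F=e^{K_T}$ and $A\leq e^{sT+K_T}$, and the gain $1-I^0D^0$ attains the last bound.
\end{proof}

We call a market \emph{claim-driven} if $m=1$, $\Pi=\R$, $\sigma=(1,0,\dots,0)$ and $\mu=\sqrt k$, where $k\in[0,\kappa]$ is predictable for the filtration of $\gamma$. In such a market, the restriction of $\Q$ to the claims up to time $T$ has density $Z_T$.

\begin{lemma}\label{driven}
Consider a claim-driven market. Let $I=1-\int q\dd R$, where $q\geq0$ is predictable for the filtration of $\gamma$ and $\E\sup_{t\leq T}q_t^4<\infty$. Then
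\begin{equation}\label{three}
F=\frac1{\E e^{-K_T}},\qquad \frac1{\E[I_T^2e^{-K_T}]}\leq A\leq\E[Z_T^2e^{K_T}].
\end{equation}
\end{lemma}

\begin{proof}
Conditionally on $\gamma$, the process $W$ is a Brownian motion and $k$ is deterministic. Therefore $\E[B_T^2\mid\gamma]=e^{K_T}$, and the bound $A\leq\E[Z_T^2B_T^2]$ takes the stated form. For $G\in\mathcal C_0$ we also have $\E[B_T(1-G_T)\mid\gamma]=1$. This gives $\E[(1-G_T)^2\mid\gamma]\geq e^{-K_T}$, with equality for $G=1-D^0$. Finally,
\[
\mathrm d(ID^0)=-I_-D^0\phi'(\phi\dd t+\mathrm dW)-D^0q\dd R .
\]
So $1-ID^0\in\mathcal C$, and $\E(I_TD_T^0)^2=\E[I_T^2e^{-K_T}]$.
\end{proof}

For a function $f(t,v)$ of class $C^{1,2}$ and $z>-1$, write
\[
j_f(z)=j_f(t,v,z):=(1+z)\big[f(t,v+\log(1+z))-f(t,v)\big]-zf_v(t,v).
\]
Then $j_f$ and $\partial_zj_f$ vanish at $z=0$, and
\begin{equation}\label{j2}
\partial_z^2j_f(z)=\frac{(f_v+f_{vv})(t,v+\log(1+z))}{1+z}.
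\end{equation}
Under $\Q$, the drift of $f(t,V_t)$ is $f_t+\mathcal Lf$, where
\begin{equation}\label{L}
\mathcal Lf:=(k-g)f_v+\int j_f(\rho y)\lambda\nu(\mathrm dy).
\end{equation}
Since $\sup_{t\leq T}e^{|V_t|}$ has all moments, Dynkin's formula applies whenever $f$ and its first derivatives are bounded by $C\cosh v$. We record that
\begin{equation}\label{Lexp}
\mathcal Le^v=(s+k-g)e^v,\qquad \mathcal Le^{-v}=(g-k)e^{-v}.
\end{equation}

Inequality \eqref{cosh} suggests treating $k$ as a control for $V$. To make $A/F$ small, the market should hold $V$ near zero, which means withdrawing the risk premium after heavy claims. To make $A/F$ large, it should do the opposite. This heuristic leads to two claim-driven markets, neither of which depends on $T$.

\medskip\noindent
\textbf{The regulated market with parameters $(\kappa,g)$.} Put $c_0=g+\rho\lambda b_Y$, and couple \eqref{V} with
\[
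k_t=\kappa\one_{\{V_{t-}<0\}}+\min\{\kappa,c_0\}\one_{\{V_{t-}=0\}} .
\]
Between claims $V$ is piecewise linear with slope $k-c_0$. It stays at zero if $\kappa\geq c_0$ and passes downward through zero otherwise. So $(V,k)$ is well defined path by path. For $\kappa<c_0$, the process $V$ is a refracted L\'evy process, of the kind studied in~\cite{KL}.

\medskip\noindent
\textbf{The stopped market with level $\delta\in(0,1)$.} Put
\[
\tau=\inf\{t:I^0_t\leq\delta\},\qquad k_t=\kappa\one_{\{t\leq\tau\}} .
\]
Here the risk premium lasts until underwriting has produced a prescribed profit.

\section{Solution to the problem \eqref{problem} up to constant factors}\label{sol}

Unless stated otherwise, from now on
\[
g=\frac{s+\kappa}2,\qquad\beta=\frac{s-\kappa}2 .
\]
Inequality \eqref{cosh} bounds $A/F$ only from above. The next lemma supplies lower bounds. For $\psi\in\mathcal S$, put
\[
\mathcal H^\psi f:=-\frac s2f_v-\frac\kappa2|f_v|+\int j_f(\psi(y))\lambda\nu(\mathrm dy).
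\]

\begin{lemma}\label{verif}
Let $f\in C^{1,2}([0,T]\times\R)$ be even in $v$, with $f_{vv}\geq|f_v|$, $|f|\leq C\cosh v$ and $f(T,v)\leq\cosh v$. Suppose that $f_t+\mathcal H^\psi f\geq0$ for all $\psi\in\mathcal S$. Then $\sqrt{A/F}\geq f(0,0)$ in every market of $\mathfrak M_\kappa$.
\end{lemma}

\begin{proof}
Take $\Lambda,\eta,\psi$ from Lemma~\ref{dual}. Consider processes $D=1-G$, with $G\in\mathcal C_0$, that are bounded below by a positive constant. The infimum of $\E D_T^2$ over these is still $1/F$: stop an arbitrary gain at $1$ and multiply it by a number slightly below one. It therefore suffices to prove
\begin{equation}\label{goal}
(\E\Lambda_T^2\;\E D_T^2)^{1/2}\geq f(0,0)
\end{equation}
for such $D$. Write $\mathrm dD=-Du'(\phi\dd t+\mathrm dW)$, where $u\in\sigma'\Pi$, and put
\[
\Delta:=-u'(\phi+\eta)\geq0 .
\]
The product $\Lambda D$ has drift $\Lambda D\Delta$. We remove this drift by discounting whichever of the two rescaled factors is currently smaller.

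Fix $v_0\in\R$ and set $L_t=v_0-gt+\log(\Lambda_t/D_t)$. With the convention $\sgn0=1$, the equation
\[
S_t=L_t+\int_0^t\Delta_\ell\sgn(S_\ell)\dd\ell
\]
has an adapted solution. Indeed, its Picard iterates started from $L+\int\Delta\dd\ell$ decrease and stay above $L-\int\Delta\dd\ell$. Their limit is a solution because $\sgn$ is right-continuous. Define
\begin{align*}
\tilde\Lambda_t&=\Lambda_t\exp\Big(\frac{v_0-gt}2-\int_0^t\Delta\one_{\{S<0\}}\dd\ell\Big),\\
\tilde D_t&=D_t\exp\Big(-\frac{v_0-gt}2-\int_0^t\Delta\one_{\{S\geq0\}}\dd\ell\Big).
\end{align*}
Then $\tilde\Lambda/\tilde D=e^S$ and $\tilde\Lambda_0\tilde D_0=1$.

Apply It\^o's formula to $x_1x_2f(t,\log(x_1/x_2))$ at $(x_1,x_2)=(\tilde\Lambda,\tilde D)$. In the continuous part of the drift, the undifferentiated $f$ has coefficient $-\Delta-u'\phi-u'\eta=0$. So the drift of $\tilde\Lambda\tilde Df(t,S)$ is $\tilde\Lambda\tilde D$ times
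\[
f_t+\Theta+\int j_f(\psi(y))\lambda\nu(\mathrm dy),
\]
where
\[
\Theta=\tfrac12|\eta+u|^2f_{vv}+\Big(\Delta\sgn S+u'\phi+\tfrac12|\eta|^2-\tfrac12|u|^2-g\Big)f_v .
\]
As $f$ is even and convex in $v$, we have $f_v\geq0$ on $\{S\geq0\}$ and $f_v\leq0$ on $\{S<0\}$. Substituting the definition of $\Delta$, we obtain
\begin{align*}
\Theta&=\tfrac12|\eta+u|^2(f_{vv}-f_v)+(|\eta|^2-g)f_v\geq-gf_v&&\text{on }\{S\geq0\},\\
\Theta&=\tfrac12|\eta+u|^2(f_{vv}+f_v)+(2u'\phi-|u|^2-g)f_v\geq(\kappa-g)f_v&&\text{on }\{S<0\}.
\end{align*}
The second line uses $2u'\phi-|u|^2\leq|\phi|^2\leq\kappa$. In both cases $\Theta\geq-\frac s2f_v-\frac\kappa2|f_v|$.

Hence $\tilde\Lambda\tilde Df(t,S)$ is a local submartingale. It is dominated by the integrable variable $C\sup_t(\Lambda_t^2+D_t^2)$, so it is a submartingale. Consequently,
\[
f(0,0)\leq f(0,v_0)\leq\E[\tilde\Lambda_T\tilde D_T\cosh S_T]
\leq\tfrac12\big(e^{v_0-gT}\E\Lambda_T^2+e^{gT-v_0}\E D_T^2\big).
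\]
Minimizing over $v_0$ gives \eqref{goal}.
\end{proof}

\begin{theorem}\label{main}
In the model of Section~\ref{form}, let $s$ and $H$ be given by \eqref{const}, and put $J=\int_0^Te^{(s-\kappa)t/2}\dd t$. For all $T,\kappa>0$,
\begin{equation}\label{lowbound}
\max\Big\{1,\frac{HJ}3\Big\}^2\leq\Mlo\leq\Big(1+\frac{sJ}2\Big)^2
\end{equation}
and
\begin{equation}\label{highbound}
e^{-2}\Big(1+\frac\kappa{2s}\Big)^{-2}e^{(s+\kappa)T}\leq\Mhi\leq e^{(s+\kappa)T}.
\end{equation}
If $\kappa\leq s$, then also $\Mlo\geq(1+HJ/2)^2$. In particular \eqref{orders} holds, and $\Mlo\leq\kappa^2/(\kappa-s)^2$ for all $T$ when $\kappa>s$.
\end{theorem}

\begin{proof}
The bounds $\Mlo\geq1$ and $\Mhi\leq e^{(s+\kappa)T}$ follow from \eqref{apriori}, and the last sentence follows by evaluating $J$. The remaining inequalities are the three claims below.

\medskip\noindent
\textbf{Claim 1.} In the regulated market, $\sqrt{A/F}\leq1+sJ/2$.

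By \eqref{Lexp}, in each of the cases $v>0$, $v=0$ and $v<0$,
\[
\mathcal L\cosh v=\beta\cosh v+\frac\kappa2e^{-|v|}\leq\beta(\cosh v-1)+\frac s2 .
\]
Thus $e^{-\beta t}(\E^\Q\cosh V_t-1)$ starts at zero and has derivative at most $\frac s2e^{-\beta t}$. So $\E^\Q\cosh V_T\leq1+sJ/2$, and \eqref{cosh} proves the claim.

\medskip\noindent
\textbf{Claim 2.} In every market of $\mathfrak M_\kappa$, we have $\sqrt{A/F}\geq1+HJ/2$ if $\beta\geq0$, and $\sqrt{A/F}\geq HJ/3$ if $\beta<0$.

Let $h(v)=e^{|v|}-|v|+1$. This function is even and of class $C^2$, with $h_{vv}\geq|h_v|$ and $2\leq h\leq2\cosh v$. The sum $h_v+h_{vv}$ equals $2e^v-1$ for $v\geq0$ and $1$ for $v\leq0$. In particular $j_h\geq0$ by \eqref{j2}. We show that
\begin{equation}\label{key}
\mathcal H^\psi h\geq\beta(e^{|v|}-1)+H\qquad\text{for all }\psi\in\mathcal S .
\end{equation}

Suppose $v\geq0$. For $z\geq0$, \eqref{j2} gives $\partial_z^2j_h=2e^v-1/(1+z)\geq2e^v-1$. Hence $j_h(z)\geq(e^v-\frac12)(z^+)^2$ for all $z>-1$. Since $\int y\psi^+\lambda\dd\nu\geq b$, the Cauchy--Schwarz inequality gives $\int(\psi^+)^2\lambda\dd\nu\geq s$. Therefore
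\[
\mathcal H^\psi h\geq-g(e^v-1)+s(e^v-\tfrac12)=\beta(e^v-1)+\frac s2,
\]
which implies \eqref{key} because $H\leq s/2$.

Suppose $v<0$. The first two terms of $\mathcal H^\psi h$ add up to $\beta(e^{|v|}-1)$. By \eqref{j2}, $\partial_z^2j_h\geq1/(1+z)$. Together with Young's inequality, this gives for every $c\geq0$
\[
j_h(\psi)\geq(1+\psi)\log(1+\psi)-\psi\geq cy\psi-(e^{cy}-1-cy).
\]
Integrating against $\lambda\nu$ and maximizing over $c$ yields $\int j_h(\psi)\lambda\dd\nu\geq H$. This proves \eqref{key}.

The operator $\mathcal H^\psi$ is positively homogeneous and is unaffected by adding a constant to its argument. If $\beta\geq0$, define $f$ by
\[
2f(t,v)=2+e^{\beta(T-t)}(h(v)-2)+H\int_0^{T-t}e^{\beta\ell}\dd\ell .
\]
Then \eqref{key} gives $2(f_t+\mathcal H^\psi f)\geq e^{\beta(T-t)}\beta|v|\geq0$, and $f(0,0)=1+HJ/2$. If $\beta<0$, define $f$ by
\[
2f(t,v)=e^{3\beta(T-t)/2}h(v)+H\int_0^{T-t}e^{3\beta\ell/2}\dd\ell .
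\]
Since $\frac32h-(e^{|v|}-1)\geq3-|v|+v^2/4>0$, we again have $f_t+\mathcal H^\psi f\geq0$. A change of variable in the integral gives $f(0,0)\geq HJ/3$. In both cases $f(T,\cdot)=h/2\leq\cosh$, so Lemma~\ref{verif} applies.

\medskip\noindent
\textbf{Claim 3.} In the stopped market, for every $T$,
\begin{equation}\label{stopped}
F\leq\delta^{-\kappa/s},\qquad A\geq(1-\delta)^2e^{(s+\kappa)T}.
\end{equation}

The process $I^0$ has no downward jumps, so $\log Z_{\tau\wedge T}-s(\tau\wedge T)\geq\log\delta$. As $\E\log Z_{\tau\wedge T}\leq0$, it follows that $\E K_T=\kappa\E[\tau\wedge T]\leq(\kappa/s)\log(1/\delta)$. Jensen's inequality and \eqref{three} now give the bound on $F$.

For the bound on $A$, apply \eqref{three} with
\begin{equation}\label{Istop}
I_t=\frac{I^0_{t\wedge\tau}-\delta}{1-\delta}\geq0 .
\end{equation}
On $\{\tau\leq T\}$ we have $I_T=0$. On $\{\tau>T\}$ we have $K_T=\kappa T$ and $I_T\leq I_T^0/(1-\delta)$. Hence $\E[I_T^2e^{-K_T}]\leq(1-\delta)^{-2}e^{-(s+\kappa)T}$, which proves \eqref{stopped}.

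Finally, choose $\delta=\kappa/(\kappa+2s)$. Then $\delta^{\kappa/s}\geq e^{-2}$, and the lower bound in \eqref{highbound} follows.
\end{proof}

We next let the horizon vary in one market defined on $[0,\infty)$, and write $F(T)$ and $A(T)$. It turns out that \eqref{apriori} is the only restriction on their growth rates.

\begin{theorem}\label{region}
In the model of Section~\ref{form}, there is a market on $[0,\infty)$ with $|\phi|^2\leq\kappa$ and
\[
\lim_{T\to\infty}\frac{\log F(T)}T=\alpha_F,\qquad\lim_{T\to\infty}\frac{\log A(T)}T=\alpha_A
\]
if and only if $0\leq\alpha_F\leq\kappa$ and $\max\{s,\alpha_F\}\leq\alpha_A\leq s+\kappa$. The market can be chosen claim-driven.
\end{theorem}

\begin{proof}
Necessity is \eqref{apriori}. For sufficiency, consider a claim-driven market together with a process $I\geq0$ as in Lemma~\ref{driven}. Denote the lower and upper bounds for $A$ in \eqref{three} by $A^-(T)\leq A^+(T)$. We say that the pair has \emph{type} $(a_1,a_2)$ if, uniformly in $T\geq0$,
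\[
\log F(T)=a_1T+O(\log(2+T)),\qquad\log A^\pm(T)=a_2T+O(\log(2+T)).
\]
The market $k\equiv\kappa$, with $I=I^0$, has type $(\kappa,s+\kappa)$. By the proof of Claim~3, the stopped market with $\delta=1/2$ and the process \eqref{Istop} has type $(0,s+\kappa)$.

For a third type, put $\alpha=\max\{s,\alpha_F\}$ and $\beta_0=(\alpha-\alpha_F)/2$. Take the regulated market with parameters $(\alpha_F,g)$, where now $g=(\alpha+\alpha_F)/2$. Then $s-g\leq\beta_0=g-\alpha_F$, so \eqref{Lexp} gives $\mathcal Le^{\pm v}\leq\beta_0e^{\pm v}+\alpha_F$. Hence $\E^\Q e^{\pm V_T}\leq(1+\alpha_FT)e^{\beta_0T}$, and
\[
A^+(T)\leq(1+\alpha_FT)e^{\alpha T},\qquad\frac{e^{\alpha_FT}}{1+\alpha_FT}\leq F(T)\leq e^{\alpha_FT}.
\]
If $\alpha_F\leq s$, choose $I=I^0$, so that $A^-(T)\geq e^{sT}$. Otherwise choose $I=1$, so that $A^-=F$. In either case the type is $(\alpha_F,\alpha)$.

The point $(\alpha_F,\alpha_A)$ is a convex combination of these three types, say with weights $w_1,w_2,w_3$. Divide $[0,\infty)$ into consecutive rounds of lengths $1,2,3,\dots$, and split each round into three intervals in the proportions $w_i$. On each interval, run a fresh copy of the corresponding market, using only the claims of that interval. Let $I$ be the running product of the corresponding processes. Its factors are nonnegative, so it is again of the form required in Lemma~\ref{driven}.

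By independence, all three expectations in \eqref{three} factor over the intervals, the last of which is truncated at $T$. Up to time $T$ there are $O(\sqrt T)$ intervals, and the $i$th type occupies a time $w_iT+O(\sqrt T)$. Therefore $\log F(T)-\alpha_FT$ and $\log A^\pm(T)-\alpha_AT$ are $O(\sqrt T\log T)$.
\end{proof}

\section{Link to the diffusion approximation}\label{diff}

We measure the size of individual claims by
\[
\varepsilon:=\rho\bar y=\eta_rb_Y\bar y/\sigma_Y^2 .
\]
The usual diffusion scaling multiplies $\lambda$ by a large number and divides the claims and $\eta_r$ by its square root. It keeps $s$ fixed and sends $\varepsilon$ to zero. For $d\in\R$ and a scalar Brownian motion $\bar W$, define
\[
\varpi_d(T):=\E\cosh\Big(\max_{0\leq t\leq T}\Big\{\sqrt s\,\bar W_t+\frac d2\,t\Big\}\Big).
\]
The maximum has the law of $\Xi_T$, where $\Xi$ is a Brownian motion with variance $s$ and drift $d/2$, started and reflected at zero.

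\begin{lemma}\label{pde}
For $d\in\R$ there is a function $\Psi\in C^{1,2}([0,T]\times\R)$, even in $v$, such that
\[
\Psi_t=\frac s2\Psi_{vv}+\frac d2|\Psi_v|,\qquad\Psi(0,v)=\cosh v,\qquad\Psi(T,0)=\varpi_d(T).
\]
For a constant $C=C(s,d,T)$, it satisfies $C^{-1}\cosh v\leq\Psi\leq C\cosh v$ and $|\Psi_v|\leq\Psi_{vv}\leq C\cosh v$. If $\varepsilon\leq1$, then for all $\psi\in\mathcal S$,
\begin{equation}\label{sandwich}
\int j_\Psi(\rho y)\lambda\nu(\mathrm dy)-C\varepsilon\Psi\leq\frac s2(\Psi_v+\Psi_{vv})\leq\int j_\Psi(\psi(y))\lambda\nu(\mathrm dy)+C\varepsilon\Psi .
\end{equation}
\end{lemma}

\begin{proof}
Put $c=-d/(2s)$ and $\chi(v)=e^{-c|v|}\sinh v$. For $v\geq0$, let
\[
w(t,v)=e^{cv-c^2st/2}\,\E\chi(v+\sqrt s\,\bar W_t).
\]
The function $\chi$ has a locally Lipschitz derivative. It and its first two derivatives are bounded almost everywhere by $Ce^{(1-c)|v|}$. So $w$ and $w_v$ are continuous on $[0,T]\times\R_+$, and $|w|+|w_v|+|w_{vv}|\leq Ce^v$. Moreover, $w(0,v)=\sinh v$, and $w_t=\frac s2w_{vv}+\frac d2w_v$ for $t>0$.

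Since $\chi$ is odd and positive on $(0,\infty)$, we have $w(t,0)=0$ and $w(t,v)>0$ for $v>0$. The function $w_v-w$ solves the same equation as $w$. It equals $e^{-v}$ at $t=0$ and is nonnegative at $v=0$. The maximum principle for solutions of exponential growth gives $w_v\geq w$. In particular, $w(t,v)\geq w(t,1)e^{v-1}$ for $v\geq1$. Now set
\[
\Psi(t,v)=1+\frac s2\int_0^tw_v(\ell,0)\dd\ell+\int_0^{|v|}w(t,z)\dd z .
\]
The equation and the bounds for $\Psi$ follow from those for $w$. Since $\Psi_v(t,0)=0$, It\^o's formula for $\Psi(T-t,\Xi_t)$ gives $\Psi(T,0)=\varpi_d(T)$.

It remains to prove \eqref{sandwich}. Fix $(t,v)$ and put $a_0=\Psi_v+\Psi_{vv}$. By \eqref{j2} and the bounds on $w$, we have $|\partial_z^2j_\Psi(z)-a_0|\leq C\varepsilon\Psi$ for $0\leq z\leq\varepsilon$. The left inequality follows, since $\int(\rho y)^2\lambda\dd\nu=s$.

For the right inequality, put $a_1=(a_0-C\varepsilon\Psi)^+$. The function $j_\Psi$ is convex and nonnegative, and its second derivative is at least $a_1$ on $[0,\varepsilon]$. Treating the cases $z<0$, $0\leq z\leq\rho y$ and $z>\rho y$ separately, we get
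\[
j_\Psi(z)\geq a_1\big(\rho yz-\tfrac12(\rho y)^2\big),\qquad z>-1,\quad0\leq y\leq\bar y .
\]
Take $z=\psi(y)$ and integrate. This gives $\int j_\Psi(\psi)\lambda\dd\nu\geq a_1(\rho b-s/2)=a_1s/2$.
\end{proof}

\begin{theorem}\label{limit}
Fix $s,\kappa,T>0$. Along any sequence of insurance data $(\lambda,\nu,\eta_r)$ with this value of $s$ and with $\varepsilon\to0$,
\[
\Mlo=\varpi_{-\kappa}(T)^2+O(\varepsilon),\qquad\Mhi\longrightarrow\varpi_\kappa(T)^2 .
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon\leq1$.

\medskip\noindent
\textbf{Claim 1.} $\sqrt{\Mlo}\geq e^{-C\varepsilon T}\varpi_{-\kappa}(T)$.

Take $d=-\kappa$ and $f(t,v)=e^{-C\varepsilon(T-t)}\Psi(T-t,v)$. The equation for $\Psi$ and the right inequality in \eqref{sandwich} give $f_t+\mathcal H^\psi f\geq0$. Now apply Lemma~\ref{verif}.

\medskip\noindent
\textbf{Claim 2.} $\sqrt{\Mlo}\leq e^{C\varepsilon T}\varpi_{-\kappa}(T)$ and $\sqrt{\Mhi}\leq e^{C\varepsilon T}\varpi_\kappa(T)$.

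Take $f(t,v)=e^{C\varepsilon(T-t)}\Psi(T-t,v)$. By \eqref{L} and the left inequality in \eqref{sandwich},
\[
f_t+\mathcal Lf\leq\Big(k-\frac\kappa2\Big)f_v-\frac d2|f_v| .
\]
For $d=-\kappa$, the right side vanishes in the regulated market. For $d=\kappa$, it is nonpositive in every market of $\mathfrak M_\kappa$. In both cases $\E^\Q\cosh V_T\leq f(0,0)$, and \eqref{cosh} proves the claim.

\medskip\noindent
\textbf{Claim 3.} $\liminf\Mhi\geq\varpi_\kappa(T)^2$.

Fix $N\geq1$ and let $\vartheta(v)=\frac\kappa2\tanh(Nv)$. Consider the claim-driven market with $k_t=\kappa/2+\vartheta(V_{t-})$. Equation \eqref{V} and its Brownian counterpart are
\[
V_t=\log Z_t-\frac{st}2+\int_0^t\vartheta(V_\ell)\dd\ell,\qquad
\bar V_t=\sqrt s\,\bar W_t+\int_0^t\vartheta(\bar V_\ell)\dd\ell .
\]
Under $\Q$, the L\'evy process $\log Z_t-st/2$ has Laplace exponent
\[
\int\big[(1+\rho y)^{1+z}-1-(1+z)\rho y\big]\lambda\nu(\mathrm dy)-\frac{sz}2\longrightarrow\frac{sz^2}2,\qquad z\in\R .
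\]
It therefore converges in law to $\sqrt s\,\bar W$, with bounded exponential moments. Since $\vartheta$ is bounded, Lipschitz and odd, we obtain
\begin{equation}\label{weak}
\E^\Q e^{\pm V_T}\longrightarrow P_0:=\E e^{\bar V_T}=\E\cosh\bar V_T .
\end{equation}

We now replicate $e^{V_T}$ approximately by underwriting. Let $P(t,v)=\E[e^{\bar V_T}\mid\bar V_t=v]$. The flow of $\bar V$ is increasing in $v$ and has bounded derivatives of every order. Hence $P_v\geq0$, the first three $v$-derivatives of $P$ are bounded by $C_Ne^v$, and $P_t+\vartheta P_v+\frac s2P_{vv}=0$. For $0\leq z\leq\varepsilon$, Taylor's formula gives
\[
P(t,v+\log(1+z))-P(t,v)=zP_v+\tfrac12z^2(P_{vv}-P_v)+O(\varepsilon z^2e^v).
\]
Between claims $V$ has slope $\vartheta(V)-s/2-\rho\lambda b_Y$. Combining these facts, with derivatives evaluated at $(t,V_{t-})$, we find
\[
\mathrm dP(t,V_t)+\rho P_v\dd R_t=\tfrac12(P_{vv}-P_v)\int(\rho y)^2\tilde\gamma(\mathrm dt,\mathrm dy)+\int O(\varepsilon)e^{V_{t-}}(\rho y)^2\gamma(\mathrm dt,\mathrm dy).
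\]
We have $\E e^{2V_t}\leq C$ and $\int(\rho y)^4\lambda\dd\nu\leq\varepsilon^2s$. So the integral of the right side over $[0,T]$ is $O(\varepsilon)$ in $L^2(\PP)$. The process $I=1-P_0^{-1}\int\rho P_v\dd R$ thus satisfies the assumptions of Lemma~\ref{driven}, and $P_0I_T-e^{V_T}\to0$ in $L^2(\PP)$. By \eqref{weak},
\begin{align*}
P_0^2\,\E[I_T^2e^{-K_T}]&=\E e^{2V_T-K_T}+o(1)=e^{-gT}\E^\Q e^{V_T}+o(1)\longrightarrow e^{-gT}P_0,\\
\E e^{-K_T}&=e^{-gT}\E^\Q e^{-V_T}\longrightarrow e^{-gT}P_0 .
\end{align*}
Lemma~\ref{driven} now yields $\liminf\Mhi\geq P_0^2$.

Finally, take $d=\kappa$ and apply It\^o's formula to $\Psi(T-t,\bar V_t)$:
\[
\varpi_\kappa(T)-P_0=\frac\kappa2\,\E\int_0^T\big(1-\tanh(N|\bar V_t|)\big)\,|\Psi_v(T-t,\bar V_t)|\dd t .
\]
Since $|\Psi_v|\leq C|v|e^{|v|}$ and $1-\tanh(N|v|)\leq2e^{-2N|v|}$, the right side is at most $C/N$. Letting $N\to\infty$ completes the proof.
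\end{proof}

The limits in Theorem~\ref{limit} have explicit long-horizon constants. As $T\to\infty$,
\begin{equation}\label{asym}
\varpi_d(T)\sim\begin{cases}\dfrac{2s+d}{2(s+d)}\,e^{(s+d)T/2},&d>-s,\\[2mm] sT/4,&d=-s,\\[1mm] d^2/(d^2-s^2),&d<-s.\end{cases}
\end{equation}
To see this, put $c=(s+d)/2$. It\^o's formula gives $\partial_t\varpi_d=c\,\varpi_d-\frac d2\E e^{-\Xi_t}$. If $c>0$, then $\Xi$ at an independent exponential time of rate $c$ is exponential with mean one. Hence $\int_0^\infty e^{-ct}\E e^{-\Xi_t}\dd t=1/(2c)$, which gives the first case. If $d<0$, then $\Xi_t$ increases stochastically to an exponential variable of rate $|d|/s$. This gives the second case through the differential equation, and the third by monotone convergence.

\section{Concluding remarks}\label{conc}

Independence of the claims and the stock noise does not make underwriting and investment separable once the coefficients may react to claims. In the stopped market, the stand-alone value of the stock is bounded in the horizon, yet the stock adds the full rate $\kappa$ for the insurer. In the regulated market with $\kappa>s$, underwriting contributes only a bounded factor, although its stand-alone value grows exponentially. The strategies constructed in Section~\ref{sol} hold long stock positions only, so those examples remain valid under a no-shorting constraint. By Lemma~\ref{value}, all results hold for the MV criterion as well.

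For a fixed claim law we have determined $\Mlo$ and $\Mhi$ only up to factors independent of $T$. The exact constants in \eqref{asym} refer to letting $\varepsilon\to0$ first. At $\kappa=s$, Theorem~\ref{main} places all limit points of $\Mlo/T^2$ in $[H^2/4,s^2/4]$. Whether this ratio converges for a given claim law, and to what, remains open.

\begin{thebibliography}{99}

\bibitem{BZ} L. Bai and H. Zhang, Dynamic mean-variance problem with constrained risk control for the insurers, \emph{Math. Methods Oper. Res.} 68 (2008), 181--205.

\bibitem{Be} V. E. Bene\v s, Girsanov functionals and optimal bang-bang laws for final value stochastic control, \emph{Stochastic Process. Appl.} 2 (1974), 127--140.

\bibitem{BGP} F. Biagini, P. Guasoni and M. Pratelli, Mean-variance hedging for stochastic volatility models, \emph{Math. Finance} 10 (2000), 109--123.

\bibitem{Bu} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.

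\bibitem{Ce} A. \v Cern\'y, Semimartingale theory of monotone mean--variance portfolio allocation, \emph{Math. Finance} 30 (2020), 1168--1178.

\bibitem{CRS} A. \v Cern\'y, J. Ruf and M. Schweizer, Dynamically optimal portfolios for monotone mean--variance preferences, arXiv:2503.08272.

\bibitem{DP} P. Deng and S. Pang, Correlation ambiguity, diversification fragility, and insurance pricing, arXiv:2603.18969.

\bibitem{HJ} L. P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, \emph{J. Polit. Econ.} 99 (1991), 225--262.

\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained monotone mean-variance problem with random coefficients, \emph{SIAM J. Financial Math.} 14 (2023); arXiv:2212.14188.

\bibitem{IW} N. Ikeda and S. Watanabe, A comparison theorem for solutions of stochastic differential equations and its applications, \emph{Osaka J. Math.} 14 (1977), 619--633.

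\bibitem{KL} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 24--44.

\bibitem{LP} J.-P. Laurent and H. Pham, Dynamic programming and mean-variance hedging, \emph{Finance Stoch.} 3 (1999), 83--110.

\bibitem{LGT} B. Li, J. Guo and L. Tian, Optimal investment and reinsurance policies for the Cram\'er--Lundberg risk model under monotone mean-variance preference, \emph{Internat. J. Control} 97 (2024).

\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga, Portfolio selection with monotone mean-variance preferences, \emph{Math. Finance} 19 (2009), 487--521.

\bibitem{SX1} X. Shi and Z. Q. Xu, Constrained monotone mean--variance investment-reinsurance under the Cram\'er--Lundberg model with random coefficients, \emph{Systems Control Lett.} (2024); arXiv version of May 2024.

\bibitem{SX2} X. Shi and Z. Q. Xu, Constrained mean-variance investment-reinsurance under the Cram\'er--Lundberg model with random coefficients, arXiv:2406.10465.

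\bibitem{SL} M. S. Strub and D. Li, A note on monotone mean--variance preferences for continuous processes, \emph{Oper. Res. Lett.} 48 (2020), 397--400.

\bibitem{TB} J. L. Treynor and F. Black, How to use security analysis to improve portfolio selection, \emph{J. Business} 46 (1973), 66--86.

\end{thebibliography}

\end{document}
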